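# A Short Proof of the Confidence Bound for Contextual Stochastic Optimization with Endogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao, Gao and Yang bound the error of a nonlinear estimating-equation estimator computed from an arbitrarily dependent time series. Their guarantees for predict-then-optimize (PTO) and estimate-then-optimize (ETO) follow from this bound. We give a short proof whose only probabilistic tools are conditioning, Markov's inequality and one weighted union bound. A single argument covers generalized linear and general parametric classes and recovers the original constants. For general classes it also removes a factor $\sqrt d$ from the radius, where $d$ is the parameter dimension. We make explicit a lower bound on the complexity constant that the original proof uses and without which the statement is false.

**Keywords** Contextual stochastic optimization · Endogeneity · Estimating equations · Confidence regions

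**Mathematics Subject Classification (2020)** 90C15 · 62F25

## 1 Introduction

Contextual stochastic optimization with endogenous uncertainty concerns the problem

$$\min_{x\in\mathcal X}\ \mathbb E_{\mathbb P_{\xi|(\zeta,x)}}[\Psi(x,\xi)],\tag{1}$$

in which the law of the outcome $\xi$ depends on an observed context $\zeta$ and on the decision $x$. This law has to be learned from past data. Those data are dependent, because past decisions were made in response to earlier outcomes.

Cao, Gao and Yang [3] study (1) under a parametric model with true parameter $\theta^*$. Their main result [3, Theorem 1] is a high-probability bound on $\|\widehat\theta_n-\theta^*\|_2$, where $\widehat\theta_n$ solves an estimating equation. Their proof controls a vector score normalized by an inverse design matrix, and it has four parts:

- a self-normalized inequality, applied coordinate by coordinate;
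- a maximal inequality for the noise vectors;
- a covering argument that requires differentiating the inverse design matrix;
- a mean-value linearization and a case analysis, which lead back to the estimation error.

We work with a scalar process instead. The inner product of the estimating equation with $\widehat\theta_n-\theta^*$ shows that this process is large at $\widehat\theta_n$ whenever the error is large. At each fixed parameter, its exponential has mean at most one. A union bound over a net, listed in order of distance from $\theta^*$, then bounds the error. No matrix is inverted and no concentration theorem is quoted.

Sections 2 and 3 recall the setting. Section 4 states the confidence bound, and Section 5 derives the guarantees for PTO and ETO. The confidence bound is proved in Section 6.1, and Section 6.2 compares constants with [3].

### 1.1 Related Literature

The only earlier proof of the theorem that we know is the one in [3]. It rests on the self-normalized inequality of [9], used as in the analysis of generalized linear bandits in [5]. Other vector self-normalized bounds appear in [1, 11], and [4] shows that in dimension two or more, nontrivial unregularized bounds must depend on the design. These results concern one predictable design. In a nonlinear model the design is evaluated at $\widehat\theta_n$, so a uniformity argument is needed on top of them.

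Our method is closest to the analysis of least squares by a basic inequality, an exponential supermartingale and discretization. This scheme is used by Russo and Van Roy [10], and by Ziemann, Sandberg and Matni [12, Lemmas 1–3], who build on the offset method of [8]. A recent application to nonlinear adaptive control is [7]. These works compare the loss of the estimator with that of a reference model, a comparison that is unavailable for an arbitrary root of an estimating equation.

Two further ideas are borrowed. Pairing an equation with the error is standard for strongly monotone operators; see [6] for that viewpoint on generalized linear models. Summable weights on a discretized parameter set are familiar from minimum complexity estimation [2].

What we add is the choice of process and of weights. We apply the offset argument to the vectors $\nabla f_\theta\,(\theta-\theta^*)$, which covers every root. We weight net points by their rank in distance from $\theta^*$. This accommodates a random smallest eigenvalue, and it keeps the size of the parameter set out of the generalized linear bound.

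## 2 Model Setup

Both approaches in [3] use the regression model

$$y=\phi\big(f_{\theta^*}(\zeta,x)\big)+\epsilon\in\mathbb R^{d_{\mathcal Y}},\qquad \theta^*\in\Theta\subset\mathbb R^d,\tag{2}$$

with a link function $\phi$. For a given context $\zeta$, both minimize an objective $\Phi(\cdot\,;\theta)$ over $\mathcal X$ at an estimated parameter.

### 2.1 Predict-Then-Optimize

Here $y=\xi$ and $\Psi(x,\xi)=\psi(x)^\top\xi$, where $\beta_\psi:=\sup_x\|\psi(x)\|_2<\infty$. The objective is $\Phi(x;\theta)=\psi(x)^\top\phi(f_\theta(\zeta,x))$.

### 2.2 Estimate-Then-Optimize

Here $y=\Psi(x,\xi)$ is the realized cost, and the objective is $\Phi(x;\theta)=\phi(f_\theta(\zeta,x))$.

## 3 Statistical Estimation

The data are $(\zeta_i,X_i,\xi_i)$, $i=1,\dots,n$, with responses $y_i$ and noises $\epsilon_i$ as in (2). Let $\mathcal H_i$ be generated by the first $i-1$ observations together with $(\zeta_i,X_i)$.

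**Assumption 1** *For some $\sigma>0$, we have $\mathbb E[\exp(v^\top\epsilon_i)\mid\mathcal H_i]\le\exp(\sigma^2\|v\|_2^2/2)$ for all $i$ and all $v\in\mathbb R^{d_{\mathcal Y}}$.*

By conditioning, the same inequality holds for $\mathcal H_i$-measurable $v$. Averaging it over $\pm v$, using $\cosh z\ge1+z^2/2$, and scaling $v$ to zero gives $\mathbb E[\epsilon_i\epsilon_i^\top\mid\mathcal H_i]\preceq\sigma^2I$.

Write $J_i(\theta):=\nabla f_\theta(\zeta_i,X_i)\in\mathbb R^{d_{\mathcal Y}\times d}$ for the Jacobian in $\theta$. It is $\mathcal H_i$-measurable for each fixed $\theta$. The estimator $\widehat\theta_n$ is any solution in $\Theta$ of

$$\sum_{i=1}^nJ_i(\theta)^\top\big(y_i-\phi(f_\theta(\zeta_i,X_i))\big)=0.\tag{3}$$

## 4 Confidence Region of the Estimated Parameters

We use the following two assumptions from [3]. Suprema and infima range over all $\theta\in\Theta$, all contexts and all decisions.

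**Assumption 2** *The constants $\kappa_f:=\sup\|\nabla f_\theta(\zeta,x)\|_F$, $\hbar_f:=\sup\|\nabla^2f_\theta(\zeta,x)\|_F$ and $\beta_\Theta:=\sup\|\theta\|_2$ are finite, and $\underline\kappa_\phi:=\inf\phi'(f_\theta(\zeta,x))>0$.*

**Assumption 3** *For some $\alpha>0$ and all $\theta,\zeta,x$,*

$$\big(\nabla f_\theta(\zeta,x)(\theta-\theta^*)\big)^\top\big(\phi(f_\theta(\zeta,x))-\phi(f_{\theta^*}(\zeta,x))\big)\ge\alpha\|\nabla f_\theta(\zeta,x)(\theta-\theta^*)\|_2^2.$$

We take $\Theta$ to be convex, as is implicit in the mean-value arguments of [3]. Convexity serves only to give

$$\|J_i(\theta)-J_i(\theta')\|_F\le\hbar_f\|\theta-\theta'\|_2,\qquad\theta,\theta'\in\Theta.\tag{4}$$

Let $V_n(\theta):=\sum_iJ_i(\theta)^\top J_i(\theta)$ and $\|v\|_V^2:=v^\top Vv$, and set

$$\widehat V_n:=V_n(\widehat\theta_n),\qquad\widehat\lambda_n:=\lambda_{\min}(\widehat V_n),\qquad\Lambda_n:=\inf_{\theta\in\Theta}\lambda_{\min}(V_n(\theta)).$$

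These quantities are random, and $\Lambda_n\le\widehat\lambda_n\le n\kappa_f^2$.

The proof uses a noise term $S(\theta)$ and the error norm $Q(\theta)=\|\theta-\theta^*\|_{V_n(\theta)}$. After rescaling to $\sigma=\alpha=1$, it runs as follows.

(I) Every root of (3) satisfies $S\ge Q^2$.

(II) With high probability, $S$ and $Q$ change by at most one between a root and a nearby point of a fine net.

(III) With high probability, $S-Q^2/2\le\log(j^2/\delta)$ at the $j$-th net point, for every $j$.

(IV) Steps (I) and (II) give a crude bound on the error, hence on the relevant index $j$. This suffices because $j$ enters only through its logarithm.

**Proposition 1** *Let Assumptions 1–3 hold, let $\delta\in(0,1/3)$, and put $K:=\kappa_f+4\hbar_f\beta_\Theta\sqrt{d_{\mathcal Y}}$. With probability at least $1-3\delta$, every solution $\widehat\theta_n\in\Theta$ of (3) with $\widehat\lambda_n>0$ satisfies*

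$$\|\widehat\theta_n-\theta^*\|_{\widehat V_n}\le\frac{4\sigma}{\alpha}\sqrt{d\log T},\qquad T:=\frac{2nK}{\delta\,\widehat\lambda_n^{1/2}}.$$

To state the theorem of [3], let $\eta>0$ satisfy

$$\eta^2\ge3+2\log\big(1+2\kappa_f^2/\widehat\lambda_n\big).$$

In [3], $\eta$ is defined with $\lambda_{\min}(V_n(\theta))$ in place of $\widehat\lambda_n$. Our condition covers both $\theta=\widehat\theta_n$ and the worst case over $\Theta$.

For the generalized linear class $f_\theta(\zeta,x)=\theta^\top[\zeta;x]$, set $\mathfrak C_{\mathcal F}:=\log(d/\delta)$. For a general class, set

$$\varsigma:=96\sigma^2\kappa_f(\hbar_f+1)\beta_\Theta\Big(1+\frac{\hbar_f^2}{\Lambda_n}\Big),\qquad A:=\frac{n^3d^3d_{\mathcal Y}^2\log(1/\delta)\,\varsigma}{\delta\Lambda_n},$$

$$\mathfrak C_{\mathcal F}:=\max\Big\{4d\log A,\ \ \log(d/\delta),\ \ \frac1{2n^2d\eta^2\sigma^2}\Big\}.\tag{5}$$

**Theorem 1 (cf. [3, Theorem 1])** *Let Assumptions 1–3 hold, and let $n\ge2$, $\delta\in(0,1/2)$ and $\Lambda_n>0$. With probability at least $1-3\delta$,*

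$$\|\widehat\theta_n-\theta^*\|_2\le\rho_n:=\frac{4\sqrt d\,\eta\sigma\sqrt{\log(n)\,\mathfrak C_{\mathcal F}}}{\min(\underline\kappa_\phi,\alpha)\sqrt{\Lambda_n}}.$$

For general classes, $\rho_n$ is of order $d/\sqrt{\Lambda_n}$ up to logarithms. Proposition 1 gives the smaller order $\sqrt{d/\Lambda_n}$.

**Remark 1** The statement printed in [3] omits the condition $n\ge2$, which its proof uses. It also has only the first entry $4d\log A$ of (5). Adding the other two entries loses nothing that is proved there, for the following reason.

In the notation of [3, Section 6.2], that proof bounds a covering number by $(L_0\beta_\Theta/\omega)^d$. This quantity must be at least one, so the parameter $\gamma$ there is at least $\log(d/\delta)$. The proof also uses $\omega\le dc\gamma$, which reads $16d\eta^2\sigma^2\gamma\ge1$, and it ends by bounding $2\gamma$ by $4d\log A$. For $n\ge2$, these three inequalities force the first entry of (5) to be the largest.

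The first entry is also the largest whenever $\delta<1/3$ and $n\sigma\ge\max\{1,\sqrt{\kappa_f/\beta_\Theta}\}$. Indeed, $\Lambda_n\le n\kappa_f^2$ then gives $A\ge d/\delta$, and the third entry is less than one.

Some correction of the printed constant is necessary, since $4d\log A$ is negative for small $\sigma$. The next example shows that the printed bound can fail even when $4d\log A\ge\log(d/\delta)$. It plays no role in the proofs.

*Example 1* Take $d=d_{\mathcal Y}=1$, $\Theta=[-2,2]$, $\theta^*=0$, $\delta=1/8$, $\zeta_i=i$ and $\phi(z)=\sigma z$. Let $\epsilon_i=\sigma s_i$, with independent uniform signs $s_i$. Choose distinct points $t_s\in[1/20,1/10]$, one for each $s\in\{\pm1\}^n$, and smooth functions $g_i:\mathbb R\to[1,3]$ with $g_i(t_s)=2+s_i$. Put $f_\theta(i,x)=\int_0^\theta g_i(t)\,dt$. Assumptions 1–3 hold with $\kappa_f=3$, $\underline\kappa_\phi=\sigma$ and $\alpha=\sigma/3$, and $\Lambda_n\ge n$.

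The left side of (3) is $\sigma\sum_ig_i(\theta)(s_i-f_\theta(i,x))$. It is positive at $-2$, negative at $2$, and at least $\sigma(n/10+2\sum_is_i)$ at $t_s$. So the largest root exceeds $1/20$ with probability at least $1/2>3\delta$.

Since $A$ is proportional to $\sigma^2$, we can choose $\sigma$ so that $4\log A=\log8$. The printed radius is then $O(\sqrt{\log(n)/n})$, which is below $1/20$ for large $n$. ♣

## 5 Performance Guarantees

For completeness we derive [3, Theorems 2–4]. Write $\Phi_*:=\Phi(\cdot\,;\theta^*)$, and let $x^*$ minimize $\Phi_*$. Let $\widehat x_n$ minimize $\Phi(\cdot\,;\widehat\theta_n)$, with optimal value $\Phi_n$. Both results below hold on the event of Theorem 1.

### 5.1 Slow Rate

**Theorem 2** *Suppose that $\theta\mapsto\phi(f_\theta(\zeta,x))$ is $L$-Lipschitz for all $\zeta,x$. Let $b=\beta_\psi$ for PTO and $b=1$ for ETO. Then*

$$|\Phi_n-\Phi_*(x^*)|\le bL\rho_n,\qquad0\le\Phi_*(\widehat x_n)-\Phi_*(x^*)\le2bL\rho_n.$$

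*Proof* As in [3], the functions $\Phi(\cdot\,;\widehat\theta_n)$ and $\Phi_*$ differ by at most $bL\rho_n$ everywhere, and hence so do their minima. Thus $\Phi_*(\widehat x_n)\le\Phi_n+bL\rho_n\le\Phi_*(x^*)+2bL\rho_n$. □

### 5.2 Fast Rate

**Theorem 3** *Suppose that $\Phi_*$ is $\alpha_\Phi$-strongly convex and $\hbar_\Phi$-smooth, that $\nabla_x\Phi(x;\theta)$ is $L_1$-Lipschitz in $\theta$, and that $\widehat x_n$ is interior to $\mathcal X$. Then*

$$\Phi_*(\widehat x_n)-\Phi_*(x^*)\le\frac{L_1^2}{2\alpha_\Phi}\rho_n^2\le\frac{2\hbar_\Phi L_1^2}{\alpha_\Phi^2}\rho_n^2.$$

*Proof* Since $\nabla_x\Phi(\widehat x_n;\widehat\theta_n)=0$, the vector $g=\nabla\Phi_*(\widehat x_n)$ has norm at most $L_1\rho_n$. By strong convexity, the regret is at most

$$g^\top(\widehat x_n-x^*)-\frac{\alpha_\Phi}2\|\widehat x_n-x^*\|_2^2\le\frac{\|g\|_2^2}{2\alpha_\Phi}.$$

The second inequality of the theorem follows from $\alpha_\Phi\le\hbar_\Phi$. □

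## 6 Proofs for Section 4

### 6.1 Proof of Proposition 1

We may assume $\sigma=\alpha=1$. To arrange this, replace $y$, $f$ and $\phi(z)$ by $y/\sigma$, $\alpha f/\sigma$ and $\phi(\sigma z/\alpha)/\sigma$. This leaves $T$ and the roots of (3) unchanged, and multiplies $\widehat V_n$ by $\alpha^2/\sigma^2$. We may also assume $\kappa_f>0$, since otherwise $\widehat\lambda_n=0$.

Put $h:=\delta/(nK)$ and

$$a_i(\theta):=J_i(\theta)(\theta-\theta^*),\qquad S(\theta):=\sum_{i=1}^na_i(\theta)^\top\epsilon_i,\qquad Q(\theta):=\Big(\sum_{i=1}^n\|a_i(\theta)\|_2^2\Big)^{1/2}.$$

**(I) The basic inequality.** Take the inner product of (3) with $\widehat\theta_n-\theta^*$ and substitute (2). Assumption 3 gives

$$S(\widehat\theta_n)=\sum_{i=1}^na_i(\widehat\theta_n)^\top\big(\phi(f_{\widehat\theta_n}(\zeta_i,X_i))-\phi(f_{\theta^*}(\zeta_i,X_i))\big)\ge Q(\widehat\theta_n)^2.\tag{6}$$

**(II) Continuity.** For $\theta,\theta'\in\Theta$ we have $a_i(\theta)-a_i(\theta')=J_i(\theta^*)(\theta-\theta')+r_i$, where

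$$r_i=\big(J_i(\theta)-J_i(\theta^*)\big)(\theta-\theta')+\big(J_i(\theta)-J_i(\theta')\big)(\theta'-\theta^*).$$

By (4), $\|r_i\|_2\le4\hbar_f\beta_\Theta\|\theta-\theta'\|_2$. Hence $Q$ is $nK$-Lipschitz, and $S$ is Lipschitz with constant

$$W:=\sum_{i=1}^n\big(\|J_i(\theta^*)^\top\epsilon_i\|_2+4\hbar_f\beta_\Theta\|\epsilon_i\|_2\big).$$

Since $\mathbb E[\epsilon_i\epsilon_i^\top\mid\mathcal H_i]\preceq I$, the two norms in each summand have means at most $\kappa_f$ and $\sqrt{d_{\mathcal Y}}$. So $\mathbb EW\le nK$. By Markov's inequality, with probability at least $1-\delta$,

$$W\le1/h.\tag{7}$$

**(III) The union bound.** Fix a maximal subset $\{\theta_1,\dots,\theta_N\}$ of $\Theta$ with pairwise distances greater than $h$, listed in order of nondecreasing distance from $\theta^*$. The balls of radius $h/2$ around $\theta_1,\dots,\theta_j$ are disjoint, and they lie within distance $\|\theta_j-\theta^*\|_2+h/2$ of $\theta^*$. Comparing volumes gives

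$$j\le\big(1+2\|\theta_j-\theta^*\|_2/h\big)^d.\tag{8}$$

Each $a_i(\theta_j)$ is $\mathcal H_i$-measurable. Conditioning successively on $\mathcal H_n,\dots,\mathcal H_1$ and using Assumption 1 therefore yields $\mathbb E\exp\big(S(\theta_j)-Q(\theta_j)^2/2\big)\le1$. By Markov's inequality and $\sum_jj^{-2}<2$, with probability at least $1-2\delta$,

$$S(\theta_j)-\tfrac12Q(\theta_j)^2\le\log(j^2/\delta)\qquad\text{for all }j.\tag{9}$$

**(IV) Rounding the root.** Suppose that (7) and (9) hold, which happens with probability at least $1-3\delta$. Let $\widehat\theta_n$ be any root with $\widehat\lambda_n>0$. Write $\Delta:=\widehat\theta_n-\theta^*$ and $q:=Q(\widehat\theta_n)=\|\Delta\|_{\widehat V_n}$. Note that $T=2/(h\widehat\lambda_n^{1/2})\ge2/\delta>6$.

From (6), (7) and $S(\theta^*)=0$,

$$\widehat\lambda_n\|\Delta\|_2^2\le q^2\le S(\widehat\theta_n)\le\|\Delta\|_2/h,$$

so $\|\Delta\|_2/h\le T^2/4$. By maximality, some $\theta_j$ lies within distance $h$ of $\widehat\theta_n$. By (8), its index satisfies $j\le(3+T^2/2)^d\le T^{2d}$.

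Steps (I) and (II) give $S(\theta_j)\ge q^2-1$ and $Q(\theta_j)\le q+\delta\le q+\frac13$. So (9) implies

$$q^2-1-\tfrac12\big(q+\tfrac13\big)^2\le\log(j^2/\delta)\le5d\log T.$$

The left side equals $q^2/2-q/3-19/18$, which is at least $q^2/3$ when $q\ge4$. Therefore $q^2\le\max\{16,\,15d\log T\}\le16d\log T$. □

### 6.2 Proof of Theorem 1

The claim is empty for $\delta\ge1/3$, so let $\delta<1/3$. Write $C:=\mathfrak C_{\mathcal F}$. Since $\Lambda_n\|\Delta\|_2^2\le\|\Delta\|_{\widehat V_n}^2$, Proposition 1 reduces the theorem to the deterministic inequality

$$\log T=\log\frac n\delta+\log\frac{2\kappa_f}{\widehat\lambda_n^{1/2}}+\log\frac K{\kappa_f}\ \le\ \eta^2C\log n.\tag{10}$$

We have $C\ge\log(1/\delta)\ge\log3$ and $\log n\ge\log2$. Also $1/\log2+1/\log3<2.4$ and $\log2\cdot\log3>3/4$. Together with $2t\le1+2t^2$, these give

$$\log\frac n\delta\le\log n+C\le2.4\,C\log n,\qquad\log\frac{2\kappa_f}{\widehat\lambda_n^{1/2}}\le\frac{\eta^2-3}2\le0.8\,(\eta^2-3)\,C\log n.$$

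So the first two terms in (10) sum to at most $0.8\,\eta^2C\log n$.

For the generalized linear class, $\hbar_f=0$ and the third term vanishes. For a general class, the bounds $\Lambda_n\le n\kappa_f^2$, $\log(1/\delta)/\delta\ge3$ and $\varsigma\ge96\sigma^2\kappa_f\hbar_f\beta_\Theta$ give

$$A\ge288\,n^2d\sigma^2\sqrt{d_{\mathcal Y}}\,\hbar_f\beta_\Theta/\kappa_f=72\,n^2d\sigma^2\,(K/\kappa_f-1).$$

By (5), $A\le e^{C/4}$ and $1/(2n^2d\sigma^2)\le\eta^2C$. Hence $K/\kappa_f\le e^{C/4}(1+\eta^2C/36)$. As $\eta^2\ge3$,

$$\log\frac K{\kappa_f}\le\frac C4+\frac{\eta^2C}{36}\le\frac{\eta^2C}9\le0.2\,\eta^2C\log n.$$

This proves (10). □

## 7 Conclusion

The confidence bound of [3] follows from a scalar inequality that holds at every root of the estimating equation, combined with a weighted union bound over one net. The same argument shows that general parametric classes attain the rate $\sqrt{d/\Lambda_n}$ of generalized linear classes, up to a logarithm. This improvement carries over to the PTO and ETO guarantees, because Section 5 uses only a bound on $\|\widehat\theta_n-\theta^*\|_2$.

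## References

1. Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Online least squares estimation with self-normalized processes: An application to bandit problems. arXiv:1102.2670
2. Barron AR, Cover TM (1991) Minimum complexity density estimation. IEEE Transactions on Information Theory 37(4):1034–1054
3. Cao J, Gao R, Yang Z. Statistical inference of contextual stochastic optimization with endogenous uncertainty. Manuscript, Optimization Online, https://optimization-online.org/2021/10/8634/
4. Chen F, Qian J, Rakhlin A, Zhivotovskiy N (2026) Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628
5. Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. In: Advances in Neural Information Processing Systems, pp 586–594
6. Juditsky A, Nemirovski A (2019) Signal recovery by stochastic optimization. Automation and Remote Control 80(10):1878–1893
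7. Li H (2026) Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182
8. Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. In: Conference on Learning Theory
9. de la Peña VH, Klass MJ, Lai TL (2004) Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability 32(3):1902–1933
10. Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. In: Advances in Neural Information Processing Systems, pp 2256–2264
11. Whitehouse J, Wu ZS, Ramdas A (2023) Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100
12. Ziemann I, Sandberg H, Matni N (2022) Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311
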